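# A Short Validity Proof for Corrected Partial-Route Inequalities for the Multi-Vehicle Routing Problem with Stochastic Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabali, Rei, Gendreau and Laporte proposed inequalities that bound the expected recourse cost in the vehicle routing problem with stochastic demands by means of general partial routes. Hoogendoorn and Spliet showed that the underlying functional is not always correct, and replaced it. This paper gives a short proof that the original functional is correct for every partial route, except those consisting of one customer and one unstructured set of at least two customers. In that case a counterexample is given, and one additional term repairs the functional. The resulting inequalities are valid for any customer-disjoint partial routes whose recourse bound is at least the global lower bound. The proof rests on a count of paths and on the fact that a route has only two edges at each customer.

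**Keywords:** Stochastic vehicle routing, integer L-shaped algorithm, partial routes, lower bounding functionals, valid inequalities.

## 1. Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before the demands are known. A vehicle that runs out of capacity at a customer makes a return trip to the depot, and the expected cost of these trips is the *recourse cost*. The problem is commonly solved by the integer L-shaped algorithm of Laporte and Louveaux [5], in which the recourse cost is bounded below by linear cuts.

Cuts based on *partial routes* were introduced for one vehicle by Hjorring and Holt [1], and for several vehicles by Laporte et al. [6]. Jabali et al. [3, 4] found an error in the latter functional and proposed a new one, defined for general partial routes. The validity of the resulting inequality is their main theoretical result [3, Proposition 4.6]. Hoogendoorn and Spliet [2] showed that this functional can also fail, and gave a correct one whose coefficients depend on the number and position of the components. The simplest derivation known to us is that of Ota and Fukasawa [7, Appendix C]. It first builds an auxiliary functional that recognizes subroutes, and then adds terms that tie the subroute to the depot.

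This paper makes two contributions. First, it proves Proposition 4.6 of [3] with its original functional and its original bound, for all partial routes except those of one shape. The proof needs no auxiliary functional and no analysis of how a solution adds or omits customers. Second, it settles the remaining shape, where the printed statement is false and must be corrected. Both results assume, as [3] does tacitly, that the partial routes have no customer in common and that their bound is at least the global lower bound. The same argument also yields the functional of [2] in a few lines.

The description of partial routes by blocks and the correcting term come from [2]. Counting paths is standard. It underlies Lemma 4.3 of [3], the set cuts of Parada et al. [8], and the functionals of [7]. What we add is the short deduction of the order of visits, which also isolates the case of failure. Our comparison with [2] and [7] concerns the structure of the arguments and is not a line-by-line one. No result of these papers is used in the proofs.

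Sections 2 and 3 define the model and the partial routes. Section 4 contains the proofs and the counterexample, and Section 5 concludes.

## 2. The VRPSD model

Let $G=(V,E)$ be a complete undirected graph with depot $v_1$ and customers $v_2,\dots,v_n$. Travel costs $c_{ij}$ and random demands are non-negative. We write $d(u)$ for the cost between the depot and customer $u$.

A *feasible solution* consists of $m$ routes from the depot that together visit each customer exactly once, each with expected demand at most the capacity $D$. It is represented by the vector $x$ counting the uses of each edge, so a route with one customer uses its depot edge twice. For $F\subseteq E$, let $x(F)=\sum_{e\in F}x_e$. Let $E(S)$ be the set of edges with both ends in $S$.

Suppose that a route visits $u_1,\dots,u_t$ in this order, and let $X_j$ be the total demand of $u_1,\dots,u_j$, with $X_0=0$. As in [3, Equation (9)], the recourse cost of this orientation is

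$$
2\sum_{j=1}^{t}\sum_{l=1}^{j}\Pr(X_{j-1}\le lD<X_j)\,d(u_j). \tag{1}
$$

The recourse cost of a route is that of its cheaper orientation, and $\mathcal Q(x)$ is the sum over the routes of $x$.

The integer L-shaped algorithm represents $\mathcal Q(x)$ by a variable $\Theta$. An inequality is *valid* if it holds whenever $x$ is feasible and $\Theta\ge\mathcal Q(x)$. Throughout, $L$ is a number such that $\mathcal Q(x)\ge L$ for every feasible $x$.

## 3. General partial routes

In [3], a general partial route is an alternation of chains and unstructured vertex sets that starts and ends at the depot. Regard each unstructured set as a block, and each customer of a chain as a block of size one. Two unstructured sets are always separated by a customer of a chain, which leads to the following description.

**Definition 3.1.** *A* partial route *is a sequence $h=(B_1,\dots,B_k)$ of disjoint non-empty sets of customers, called* blocks*, such that of any two consecutive blocks at least one is a single customer. We write $C_h=B_1\cup\dots\cup B_k$ and $n_h=|C_h|$.*

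**Definition 3.2.** *A route is* compatible *with $h$ if, in one of its orientations, it visits all of $B_1$, then all of $B_2$, and so on up to $B_k$, and visits no other customer.*

We call $h$ *exceptional* if it has exactly two blocks and one of them, denoted by $U_h$, contains at least two customers. The other block is then a single customer.

## 4. Lower bounding functionals

Section 4.1 bounds the recourse cost of a compatible route. Section 4.2 shows that the functional recognizes such routes and deduces the inequality. Section 4.3 discusses special cases and is not needed for the main proof.

### 4.1 Lower bound on the cost of recourse

The bound of [3] treats each block as one customer, placed at the smallest distance from the depot found in that block. Let $Y_i$ be the total demand of $B_1\cup\dots\cup B_i$, with $Y_0=0$, and put

$$
q(B_1,\dots,B_k)=2\sum_{i=1}^{k}\sum_{l=1}^{i}\Pr(Y_{i-1}\le lD<Y_i)\min_{u\in B_i}d(u),
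$$

$$
P_h=\min\{q(B_1,\dots,B_k),\ q(B_k,\dots,B_1)\}.
$$

**Lemma 4.1.** *A route compatible with $h$ has recourse cost at least $P_h$.*

*Proof.* Orient the route from $B_1$ to $B_k$, and let $l\le i$. The event $Y_{i-1}\le lD<Y_i$ is the disjoint union of the events $X_{j-1}\le lD<X_j$ with $u_j\in B_i$. Each of these occurs in (1), since $j\ge i\ge l$, and it has weight $d(u_j)\ge\min_{u\in B_i}d(u)$. Hence (1) is at least $q(B_1,\dots,B_k)$. The other orientation is symmetric. □

### 4.2 The functional and its validity

#### 4.2.1 Description of $W_h(x)$

Let $A_h$ be the set of edges that join two customers of the same block or of consecutive blocks. Let $T_h$ be the set of edges between the depot and $B_1\cup B_k$.

The eight sums in Equation (14) of [3] give coefficient 3 to the edges of $A_h$ and coefficient 1 to those of $T_h$. The vertex set $R_h$ used there includes the depot, so the constant $3|R_h|-5$ equals $3n_h-2$. The functional of [3] is therefore

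$$
W_h(x)=3x(A_h)+x(T_h)-(3n_h-2). \tag{2}
$$

We change it only for exceptional partial routes:

$$
\widehat W_h(x)=
\begin{cases}
W_h(x)+x(E(U_h))-(|U_h|-1) & \text{if $h$ is exceptional,}\\
W_h(x) & \text{otherwise.}
\end{cases} \tag{3}
$$

#### 4.2.2 Values on feasible solutions

**Lemma 4.2.** *A path with vertex set $C_h$ and edges in $A_h$ that starts in $B_1$ and ends in $B_k$ visits the blocks in the order $B_1,\dots,B_k$.*

*Proof.* Along the path, the block index goes from $1$ to $k$ and changes by at most one at each step. A step from $B_{i+1}$ back to $B_i$ would therefore be both preceded and followed by a step from $B_i$ to $B_{i+1}$. One of these two blocks is a single customer, who would then lie on three edges of the path. This is impossible, so the index never decreases. □

**Proposition 4.3.** *Let $h$ be a partial route and let $x$ be feasible. Then $\widehat W_h(x)=1$ if $x$ has a route compatible with $h$, and $\widehat W_h(x)\le0$ otherwise.*

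*Proof.* The edges of $A_h$ used by $x$ split $C_h$ into $p\ge1$ paths, some of which may be single vertices. Thus $x(A_h)=n_h-p$. Each path is joined to the depot at most twice, so $x(T_h)\le2p$. By (2),

$$
W_h(x)=2-3p+x(T_h)\le 2-p\le1 .
$$

The integer $W_h(x)$ is therefore at most 1. It equals 1 exactly when $p=1$ and $x(T_h)=2$, that is, when

> (∗) the customers of some route form a path with vertex set $C_h$, edges in $A_h$, and both ends in $B_1\cup B_k$.

A compatible route satisfies (∗). Conversely, if the path in (∗) runs between $B_1$ and $B_k$, the route is compatible by Lemma 4.2. Otherwise $k\ge2$ and, by symmetry, we may suppose that both ends lie in $B_1$. Then $|B_1|\ge2$, so $B_2$ is a single customer $u$. Followed from either end, the path stays in $B_1$ until it reaches $u$. Hence $C_h=B_1\cup\{u\}$, and $h$ is exceptional. This proves the proposition for non-exceptional $h$.

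If $h$ is exceptional, the term added in (3) is a non-positive integer. It vanishes exactly when the customers of $U_h$ are visited consecutively. So $\widehat W_h(x)\le1$, with equality exactly when (∗) holds and the one customer outside $U_h$ comes first or last. This is compatibility. □

#### 4.2.3 Valid inequality

Consider $f\le m$ partial routes with no customer in common, indexed by $h=1,\dots,f$. As in [3], let $P_{f+1}$ be any lower bound on the recourse cost of serving the remaining customers with $m-f$ feasible routes, with $P_{m+1}=0$. Put $P=\sum_{h=1}^{f+1}P_h$.

**Proposition 4.4.** *If $P\ge L$, then*

$$
\Theta\ \ge\ L+(P-L)\Big(\sum_{h=1}^{f}\widehat W_h(x)-f+1\Big) \tag{4}
$$

*is valid for the VRPSD. If none of the partial routes is exceptional, this is inequality (17) of [3] with its original functional.*

*Proof.* Let $x$ be feasible. Suppose first that it has a compatible route for every $h$. By Proposition 4.3, the right-hand side of (4) equals $P$. These $f$ routes are distinct, and the other $m-f$ routes serve the remaining customers. Lemma 4.1 then gives $\mathcal Q(x)\ge P$.

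Otherwise, by Proposition 4.3, one term of the sum is at most 0 and the others are at most 1. The right-hand side is then at most $L\le\mathcal Q(x)$. □

The condition $P\ge L$ is used in [3] when the cut is declared redundant in the second case. It entails no loss, since a bound $P<L$ is already implied by $\Theta\ge L$.

### 4.3 Special cases

#### 4.3.1 α-, β- and γ-routes

The three families of [3] differ only in how customers are grouped into blocks. In each of them, successive unstructured sets are separated by an articulation vertex. They satisfy Definition 3.1, so Proposition 4.4 covers all three.

#### 4.3.2 Exceptional partial routes

If $h$ is exceptional, then $A_h=E(C_h)$ and $T_h$ contains every edge between the depot and $C_h$. Thus $W_h$ is also the functional of the one-block partial route $(C_h)$, and it carries no information on the order of visits. By Proposition 4.4, one may keep $W_h$ if $P_h$ is computed for $(C_h)$. The following instance shows that one cannot keep both $W_h$ and the original $P_h$.

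Take $m=1$, $D=9$ and three customers $v_2,v_3,v_4$. Their demands are independent, equal to 5 with probability $3/5$ and to 0 otherwise. The total expected demand is 9, so every tour is feasible. Let $c_{12}=c_{23}=c_{24}=1$, and let all other costs be 2. Let $h=(\{v_2\},\{v_3,v_4\})$, which is a partial route of the average of its two compatible tours.

A failure occurs only at the second non-zero demand. This is in position two with probability $45/125$, and in position three with probability $36/125$. Hence

$$
P=P_h=\tfrac{2}{125}\min\{2\cdot81,\ 2\cdot45+36\}=\tfrac{252}{125}.
$$

The tour $x=(v_1,v_3,v_2,v_4,v_1)$ has $W_h(x)=1$, but

$$
\mathcal Q(x)=\tfrac{2}{125}(45+2\cdot36)=\tfrac{234}{125}<P.
$$

Whatever the lower bound $L$, the uncorrected inequality cuts off $(x,\mathcal Q(x))$.

#### 4.3.3 The functional of Hoogendoorn and Spliet

Lemma 4.2 also applies to the functional treated in [2] and [7]. For $k=1$ that functional is $W_h$. For $k\ge2$, let $F_i$ be the set of edges that meet $B_i$ and lie outside $A_h\cup T_h$. Up to the degree equations, the functional is then

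$$
W_h^{\mathrm{HS}}(x)=1-\big(n_h-1-x(A_h)\big)-\sum_{i\in\{2,k-1\}}\big(|B_i|-1-x(E(B_i))\big)-x(F_1)-x(F_k).
$$

**Proposition 4.5.** *For $k\ge2$, Proposition 4.3 holds with $W_h^{\mathrm{HS}}$ in place of $\widehat W_h$.*

*Proof.* The subtracted terms are non-negative integers, and they vanish when $x$ has a compatible route. Conversely, suppose that they all vanish. The edges of $A_h$ used by $x$ then form one path through $C_h$, on which $B_2$ and $B_{k-1}$ are each visited consecutively.

If neither end were in $B_1$, the path would go from $B_2$ into $B_1$ and back to $B_2$, a contradiction. So one end is in $B_1$, and likewise the other is in $B_k$. By Lemma 4.2 the blocks are visited in order. The remaining edge at each end lies outside $A_h\cup F_1\cup F_k$, so it leads to the depot. The route is therefore compatible. □

The proof of Proposition 4.4 now applies unchanged to $W_h^{\mathrm{HS}}$.

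## 5. Conclusions

A count of paths shows that the functional of Jabali et al. equals 1 only when a single route serves exactly the customers of the partial route. A backward step between blocks would require three edges at one customer, and this fixes the order of visits. The only exception is a partial route made of one customer and one larger block, which a single added term corrects. For customer-disjoint partial routes with $P\ge L$, the inequalities follow. The proof uses neither the independence of the demands nor the constraint on expected loads.

## References

[1] C. Hjorring and J. Holt. New optimality cuts for a single-vehicle stochastic routing problem. *Annals of Operations Research*, 86:569–584, 1999.

[2] Y. N. Hoogendoorn and R. Spliet. An improved integer L-shaped method for the vehicle routing problem with stochastic demands. *INFORMS Journal on Computing*, 35(2):423–439, 2023.

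[3] O. Jabali, W. Rei, M. Gendreau, and G. Laporte. New valid inequalities for the multi-vehicle routing problem with stochastic demands. Technical Report CIRRELT-2012-58, 2012.

[4] O. Jabali, W. Rei, M. Gendreau, and G. Laporte. Partial-route inequalities for the multi-vehicle routing problem with stochastic demands. *Discrete Applied Mathematics*, 177:121–136, 2014.

[5] G. Laporte and F. V. Louveaux. The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters*, 13(3):133–142, 1993.

[6] G. Laporte, F. V. Louveaux, and L. Van hamme. An integer L-shaped algorithm for the capacitated vehicle routing problem with stochastic demands. *Operations Research*, 50(3):415–423, 2002.

[7] M. J. Ota and R. Fukasawa. On vehicle routing problems with stochastic demands — Generic disaggregated integer L-shaped formulations. arXiv:2510.04043, version of April 2026.

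[8] L. Parada, R. Legault, J.-F. Côté, and M. Gendreau. The disaggregated integer L-shaped method for the stochastic vehicle routing problem. arXiv:2212.06962, 2022.
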